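# Feasibility threshold and limiting value of the random generalized assignment problem with flexible jobs and k ≥ 3 offers per job

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic analyses of the Generalized Assignment Problem (GAP) usually fix the number of agents. We let the numbers $m$ of agents and $n$ of jobs grow in proportion. In our model the agents have equal capacities, and each job receives a fixed number $k\ge3$ of offers from random agents. An offer specifies a profit and a range of job sizes. Offers are bounded and are independent and identically distributed given the type of the job. The smallest requirement of an offer is bounded away from zero and fits in an empty agent. We prove that there is a constant $c^*$ such that the problem is asymptotically feasible when $n/m$ tends to a limit below $c^*$, and asymptotically infeasible when the limit is above $c^*$. The transition takes place within $\Theta(\sqrt m)$ jobs. At ratio $c^*+\delta$, the limiting number of jobs per agent that must be rejected is $\delta^{1+o(1)}$ as $\delta\downarrow0$. At every ratio below $c^*$, the optimal profit per agent converges with probability one, and its limit is continuous in the ratio.

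*Keywords:* Generalized assignment problem; Flexible jobs; Asymptotic feasibility; Sharp threshold; Interpolation

## 1. Introduction

The Generalized Assignment Problem (GAP) asks for a most profitable assignment of $n$ indivisible jobs to $m$ agents of limited capacity. Its behavior on random data is well understood when $m$ is fixed. Dyer and Frieze [7] showed that random instances can then be solved exactly with high probability. Romeijn and Piersma [18] found a condition on the excess capacity that decides asymptotic feasibility, and they determined the limiting optimal value. Rainwater, Geunes, and Romeijn [17] introduced the *GAP with Flexible Jobs* (GAPFJ), in which the size of each job is chosen from an interval. Under the same condition they gave an asymptotically feasible and optimal heuristic. These analyses rest on the linear programming relaxation, which splits at most $m$ jobs.

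In many applications, however, a larger system has more agents rather than larger ones. A salesperson serves a handful of customers, and a customer is within reach of only a few salespeople. The experiments in [17] also suggest a second scaling, since the errors observed there were governed chiefly by $n/m$. When this ratio stays bounded, the relaxation may split a positive fraction of the jobs, and it no longer determines feasibility or value. It is then not even clear that a critical ratio or a limiting value exists.

The known answers concern jobs of equal size. Feasibility is then a matching problem, and its threshold has been computed in work on cuckoo hashing and hypergraph orientation (Dietzfelbinger et al. [6], Frieze and Melsted [12], Fountoulakis, Khosla, and Panagiotou [9], Lelarge [15]). With unequal sizes, feasibility is NP-complete even when each job has two eligible agents (Ebenlendr, Krčál, and Sgall [8]), and matching theory does not apply. Among related models, Gamarnik [13] proved a threshold for the approximate feasibility of sparse random linear programs. Altschuler, Ascoli, and Perkins [2] located a threshold for certain dense symmetric integer programs, and Borst, Dadush, and Mikulincer [4] bounded the integrality gap of random programs with few constraints.

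In this paper we consider agents of equal capacity and jobs that each receive a fixed number $k\ge3$ of offers from random agents. The offers of a job are bounded and conditionally i.i.d. Their smallest requirements are bounded away from zero and fit in an empty agent. Otherwise their distribution is arbitrary. For this model we prove four results.

(i) There is a critical ratio $c^*$ that separates asymptotic feasibility from asymptotic infeasibility (Theorem 4.2).

(ii) The number of jobs at which feasibility is lost fluctuates around its mean on the scale $\sqrt m$, and on no smaller scale (Theorem 4.2).

(iii) At ratio $c^*+\delta$, the limiting number of rejected jobs per agent is $\delta^{1+o(1)}$ as $\delta\downarrow0$. In particular, assigning almost all jobs and assigning all jobs have the same threshold (Theorem 4.3).

(iv) At every ratio below $c^*$, the optimal profit per agent converges to a continuous function of the ratio (Theorem 4.5).

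To our knowledge these results are new already for the classical GAP with unequal requirements. The exponents in (ii) and (iii) do not depend on the distribution, and both can fail for $k=2$. We do not obtain a formula for $c^*$ or an efficient algorithm that attains it.

Several of our tools come from the study of random satisfiability. We use interpolation as developed by Franz and Leone [10] and by Bayati, Gamarnik, and Tetali [3]. Replacing a short constraint by many ordinary ones goes back to Friedgut [11]. The link between a narrow transition and convergence of the threshold was pointed out by Abbe and Montanari [1], and the lower bound in (ii) follows an argument of Wilson [19]. We also recall an idea from preprints of 2026 on the existence of the $k$-SAT threshold, for which we cannot give a precise reference. It is to bound the influence of one clause through several independent families of shortened clauses, and to deduce concentration and stability under deletions. We claim no credit for this idea, and we use no result of those preprints.

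A clause only tests a solution, whereas a job consumes capacity and displaces other jobs. Our main step (Theorem 3.2) shows that a typical agent can be emptied completely until very shortly before the whole instance becomes infeasible, even under a constraint on total profit. We prove this by following the displaced jobs to an arbitrary depth, which yields arbitrarily many independent ways to empty the agent and so controls all moments. The higher moments give the exponent in (iii). The same estimate is what rules out exceptional ratios in (iv).

Section 2 defines the model and proves two comparison lemmas. Section 3 shows how an agent can be emptied and bounds the influence of individual jobs. Section 4 contains the feasibility and value analysis, and Section 5 concludes.

## 2. Generalized assignment problem with flexible jobs and many agents

### 2.1. Model formulation

There are $m$ agents, each of capacity 1. Job $j$ has $k$ *offers*. Its offer $s$ names an agent $i_{js}$ and specifies a fixed profit $p_{js}$, a unit revenue $r_{js}$, a fixed requirement $a_{js}$, and a size range $[\ell_{js},u_{js}]$. The GAPFJ is

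$$
\begin{aligned}
\text{maximize}\quad&\sum_{j=1}^n\sum_{s=1}^k\,(p_{js}x_{js}+r_{js}v_{js})\\
\text{subject to}\quad&\sum_{(j,s):\,i_{js}=i}(a_{js}x_{js}+v_{js})\le1&&i=1,\dots,m\\
&\sum_{s=1}^kx_{js}=1&&j=1,\dots,n\\
&\ell_{js}x_{js}\le v_{js}\le u_{js}x_{js},\quad x_{js}\in\{0,1\}&&j=1,\dots,n;\ s=1,\dots,k.
\end{aligned}\tag{P}
$$

The classical GAP is the case $\ell_{js}=u_{js}$. The following assumption is in force throughout the paper.

**Assumption 2.1.**

(i) The integer $k\ge3$ is fixed. The agents $i_{js}$ are independent, uniform on $\{1,\dots,m\}$, and independent of all other parameters.

(ii) The jobs are i.i.d. Each job draws a type $\theta$, and given $\theta$ its $k$ vectors $(p,r,a,\ell,u)$ are i.i.d. These distributions do not depend on $m$.

(iii) The parameters are bounded, $0\le\ell\le u$, and $\underline w\le a+\ell\le1$ for a constant $\underline w>0$.

Requirements are agent-independent if the type determines $(a,\ell,u)$, and they are independent across offers if there is a single type. Thus both kinds of requirements studied in [17] are covered. No density is assumed.

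The letter $C$ denotes positive constants that may change from line to line. They depend only on the distribution, on $k$, and on the exponents and other fixed parameters named in a statement. Statements made with probability one follow from summable probability bounds, so they hold however the instances for different $m$ are coupled.

### 2.2. Plans and comparison lemmas

It is convenient to treat feasibility and profit together. Choose a constant $\Pi$ and an integer $\kappa$ such that the *cost* $\Pi-p-rv$ lies in $[1,\kappa]$ for every offer and every $v\in[\ell,u]$.

An *instance* is a finite list of jobs, where we now allow a job to have fewer than $k$ offers. A *plan* rejects some of the jobs and gives each remaining job an offer and a size, respecting the capacities. Its cost is the total cost of the assigned jobs. An instance is *$(\gamma,d)$-admissible* if it has a plan of cost at most $\gamma$ that rejects at most $d$ jobs. We allow $\gamma=\infty$. Removing jobs preserves admissibility.

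Let $F_t$ consist of the first $t$ jobs of an infinite sequence drawn according to Assumption 2.1, and define

$$H_m(\gamma,d)=\max\{t:F_t\text{ is }(\gamma,d)\text{-admissible}\},\qquad H_m=H_m(\infty,0).$$

Thus (P) is feasible if and only if $n\le H_m$. An agent holds at most $1/\underline w$ jobs, so for $d\le m$ we have

$$H_m(\gamma,d)<N:=\lfloor m/\underline w\rfloor+m+1 .$$

Both comparison lemmas rest on the fact that a job uses at most one of its offers. Fix an instance $B$ and a pair $(\gamma,d)$. Call an offer *unusable* if $B$, together with a job that has only this offer, is not admissible. Let $q_\theta(i)$ be the probability that an offer of type $\theta$ at agent $i$ is unusable. The instance obtained by adding a job to $B$ is inadmissible exactly when all offers of that job are unusable. If the job has $k'\ge1$ offers, whose agents are drawn independently from a distribution $\mu$, this has probability

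$$E\Big[\Big(\sum_i\mu_i\,q_\theta(i)\Big)^{k'}\Big].\tag{1}$$

For the first lemma, partition the agents into blocks and give the blocks probabilities $\alpha_1,\alpha_2,\dots$. A *dedicated* job draws one block, and then draws its $k$ agents uniformly from that block. A *pooled* job draws a block, and a uniform agent in it, independently for each offer. If the probabilities are proportional to the block sizes, pooled jobs follow Assumption 2.1.

**Lemma 2.2.** *For all $n,\gamma,d$, an instance of $n$ independent pooled jobs is at least as likely to be $(\gamma,d)$-admissible as an instance of $n$ independent dedicated jobs.*

**Proof.** Replace the dedicated jobs by pooled jobs one at a time, each time conditioning on the other $n-1$ jobs. Let $\bar q_{\theta,l}$ be the average of $q_\theta(i)$ over block $l$. By (1), the probability of inadmissibility changes from $E\sum_l\alpha_l\bar q_{\theta,l}^{\,k}$ to $E(\sum_l\alpha_l\bar q_{\theta,l})^k$. By convexity it does not increase. □

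For a nonempty set $X$ of agents, an *ordinary job on $X$* has $k$ offers at independent uniform agents of $X$, and a *short job on $X$* has $k-1$ such offers. The other parameters are drawn as in Assumption 2.1.

**Lemma 2.3.** *Let $B$ be an instance on $X$, and let $J\ge0$ and $1\le\beta\le\gamma$, where $J$ and $\beta$ are integers. Suppose that $B$ together with $J$ independent short jobs on $X$ fails to be $(\gamma-\beta,d)$-admissible with probability $\pi>0$. Then $B$ together with*

$$M=J\lceil8J/\pi\rceil+\beta$$

*independent ordinary jobs on $X$ fails to be $(\gamma,d)$-admissible with probability at least $\pi/2$.*

**Proof.** We first work with the pair $(\gamma-\beta,d)$ and replace the short jobs, one at a time, by $L=\lceil8J/\pi\rceil$ ordinary jobs each. Condition on all jobs other than the one being replaced, and let $x$ be the probability of inadmissibility with the short job. By (1) and Jensen's inequality, the corresponding probability with one ordinary job is at least $x^{k/(k-1)}\ge x^2$. With $L$ ordinary jobs it is therefore at least

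$$1-(1-x^2)^L\ \ge\ \frac{Lx^2}{1+Lx^2}\ \ge\ x-\frac4L .$$

For the last step, note that $x-Lx^2/(1+Lx^2)$ is at most $\max\{0,x-Lx^2/2\}\le1/(2L)$ if $x\le1/2$, and at most $1/(1+Lx^2)\le4/L$ otherwise. After all $J$ replacements, the probability of inadmissibility is thus at least $\pi/2$.

Now add $\beta$ further jobs, and suppose that the result is $(\gamma,d)$-admissible. Remove these jobs from a plan that shows this. Each removal saves at least one unit of cost or one rejection. Use each saved rejection to reject an assigned job, as long as one remains. The resulting plan has at most $d$ rejections and cost at most $\max\{\gamma-\beta,0\}=\gamma-\beta$. So the instance without the $\beta$ jobs was $(\gamma-\beta,d)$-admissible, and the result follows. □

## 3. The influence of a single job

### 3.1. Emptying an agent

Throughout this section $\gamma\in[\kappa,\infty]$ and $0\le d\le m$, and we write $H=H_m(\gamma,d)$. No constant depends on $\gamma$ or $d$.

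Call agent $i$ *open* in an instance if some plan with at most $d$ rejections and cost at most $\gamma-\kappa$ assigns no job to $i$. An open agent can accept any offer of one further job without loss of admissibility. Let $H(i)$ be the last $t$ for which $i$ is open in $F_t$, and put

$$D(i)=H-H(i)\ge0 .$$

We will show that $D(i)$ has bounded moments if the neighborhood of $i$ is a tree.

Form the bipartite multigraph on the agents and the jobs of $F_N$ that has one edge for each offer. An agent at distance $2l$ from $i$ has *level* $l$. Fix an integer $h\ge1$. Let $\mathcal U$ be the set of agents of level at most $h$, let $\mathcal J$ be the set of jobs with an offer in $\mathcal U$, and let $J=|\mathcal J|$. We call $i$ *regular* if $\mathcal U\cup\mathcal J$ induces a tree, where parallel edges count as a cycle. We root this tree at $i$. A job whose parent has level less than $h$ has $k-1$ children. A job whose parent has level $h$ has its other $k-1$ offers outside $\mathcal U$.

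**Lemma 3.1.** *Fix $h\ge1$ and $z\ge1$.*

(i) *For every agent $i$, $E[z^J;\ i\text{ regular}]\le C$.*

(ii) *Three uniform agents, chosen independently of each other and of $F_N$, are all irregular with probability at most $Cm^{-3}$.*

**Proof.** See the Appendix. □

**Theorem 3.2.** *Let $A\ge2$ be an integer and fix $h$ with $2^h>2A$. Under Assumption 2.1, for all $\gamma\ge\kappa$, all $0\le d\le m$, and every agent $i$,*

$$E\big[D(i)^A;\ i\text{ regular}\big]\le C .$$

**Proof.** *Step 1: conditioning.* Condition on the labelled tree on $\mathcal U\cup\mathcal J$, including which offer each edge represents. This prescribes the agents of certain offers and requires all other offers of $F_N$ to avoid $\mathcal U$. The set $X$ of agents outside $\mathcal U$ is nonempty, since $kN$ edges cannot form a tree on $m+N$ vertices. Under the conditioning the jobs remain independent, the other offers name independent uniform agents of $X$, and the remaining parameters keep their distribution. By Lemma 3.1(i), it suffices to prove

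$$E\big[D(i)^A\mid\text{tree}\big]\le C(k+1)^J(J+1)^{2A}.\tag{2}$$

All probabilities below are conditional on the tree.

Put $\beta=\kappa(J+1)$. Rejecting every job shows that $H(i)\ge d$. Since each assigned job costs at least 1, we also have $H\le d+\gamma$. If $\beta>\gamma$, then $D(i)<\beta$ and (2) holds. We therefore assume $\beta\le\gamma$.

*Step 2: disjoint ways of emptying $i$.* A *pattern* $\sigma$ selects a set $S\subseteq\mathcal J$ and places each job of $S$ on one of its offers in $\mathcal U$. There are at most $(k+1)^J$ patterns. Fix one. For $0\le t\le N$, let $B_t$ be the instance on $X$ obtained from $F_t$ by deleting the jobs of $S$ and deleting from all other jobs their offers in $\mathcal U$.

For a word $e=(e_0,\dots,e_{h-1})\in\{1,\dots,k-1\}^h$, define sets $W_l$ of agents and $Q_l$ of jobs as follows. Start with $W_0=\{i\}$. Let $Q_l$ be the set of jobs that $\sigma$ places on agents of $W_l$. For $l<h$, let $W_{l+1}$ consist of the $e_l$-th child of each job in $Q_l$.

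For $l\ge1$, the parent of an agent in $W_l$ is a job that $\sigma$ places in $W_{l-1}$. Hence every job of $Q_l$ is a child of the agent on which it is placed, and $W_l$ consists of agents of level $l$. Let $Q(e)$ be the list of jobs in $Q_h$, each with its offer in $\mathcal U$ deleted.

The path from $i$ to an agent of $W_h$ determines $e$. The $\nu=(k-1)^h>2A$ lists $Q(e)$ are therefore disjoint. They consist of independent short jobs on $X$. Because these jobs belong to $S$, the lists are independent of the whole process $(B_t)_{t\le N}$.

Let $\mathcal E_t$ be the event that, for every word $e$, the instance $B_t$ together with $Q(e)$ fails to be $(\gamma-\beta,d)$-admissible. Let $\pi_t$ be the probability, given $B_t$, of the same failure when $J$ new short jobs on $X$ are added to $B_t$. Each $Q(e)$ has at most $J$ jobs, so

$$P\big(\mathcal E_t\mid B_0,\dots,B_N\big)\le\pi_t^{\nu}.\tag{3}$$

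*Step 3: if $i$ is not open, every word fails.* Take a plan showing that $F_H$ is $(\gamma,d)$-admissible, and let $\sigma$ record the jobs that it assigns within $\mathcal U$. For this pattern $B_H$ is $(\gamma,d)$-admissible. We claim that $\mathcal E_t$ occurs whenever $H(i)<t\le H$.

Suppose instead that, for some $e$, the instance $B_t$ together with $Q(e)$ has a plan of cost at most $\gamma-\beta$ with at most $d$ rejections. This plan uses only agents of $X$. Extend it to the remaining jobs of $S$ as follows. Move each job of $Q_l$, $l<h$, to its $e_l$-th child, at its smallest size. Leave all other jobs of $S\setminus Q_h$ as they were in the plan for $F_H$.

Agent $i$ is now empty, and each agent in $W_1\cup\dots\cup W_h$ holds a single job. All other agents of $\mathcal U$ hold what they held before. The capacities are thus respected, and the cost is at most $\gamma-\beta+\kappa J=\gamma-\kappa$. Discarding the jobs that are not in $F_t$ shows that $i$ is open in $F_t$. This contradiction proves the claim.

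For any pattern, let $R_t$ be the number of $t'\in\{t,\dots,N\}$ for which $B_{t'}$ is $(\gamma,d)$-admissible. For the pattern just considered, $R_t\ge H-t+1$ when $t\le H$. Since $D^A\le A\sum_{x=1}^Dx^{A-1}$ for every integer $D\ge0$, we obtain

$$D(i)^A\le A\sum_\sigma\sum_{t=0}^N\mathbf 1_{\mathcal E_t}R_t^{A-1},$$

where $\mathcal E_t$ and $R_t$ depend on $\sigma$. Each term now refers to a fixed pattern, so (3) gives

$$E\big[D(i)^A\mid\text{tree}\big]\le A\sum_\sigma E\sum_{t=0}^N\pi_t^\nu R_t^{A-1}.\tag{4}$$

*Step 4: a large $\pi_t$ forces a small $R_t$.* Fix $\sigma$. For $b=1,2,\dots$, let $\tau_b$ be the first $t$ with $\pi_t>2^{-b}$, and put $R_{\tau_b}=0$ if there is none. Given the process up to $\tau_b$, the later jobs outside $\mathcal J$ are independent ordinary jobs on $X$. Extend them to an infinite sequence, and cut it into consecutive groups of the size $M$ given by Lemma 2.3. We have $M\le C(J+1)^22^b$.

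Each group, added to $B_{\tau_b}$, gives an inadmissible instance with probability at least $2^{-b-1}$, independently of the other groups. If $G$ is the index of the first group that does so, then $R_{\tau_b}\le J+MG$. As $G$ is dominated by a geometric variable,

$$E\,R_{\tau_b}^A\le C(J+1)^{2A}4^{Ab}.$$

Every $t$ with $2^{-b}<\pi_t\le2^{1-b}$ satisfies $t\ge\tau_b$. At most $R_{\tau_b}$ such times have $R_t>0$, and each has $R_t\le R_{\tau_b}$. Hence

$$E\sum_t\pi_t^\nu R_t^{A-1}\le\sum_{b\ge1}2^{(1-b)\nu}E\,R_{\tau_b}^A\le C(J+1)^{2A},$$

because $\nu>2A$. Substituting this in (4) proves (2). □

### 3.2. Concentration and the effect of rejections

A job can be accommodated as long as one of its agents is open. Theorem 3.2 therefore limits the influence of each job on $H$. It also limits what can be gained by rejecting jobs, even when they are selected with full knowledge of the instance.

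**Theorem 3.3.** *Under Assumption 2.1, the following hold for all $\gamma\in[\kappa,\infty]$ and $0\le d\le m$.*

(i) $E\,|H_m(\gamma,d)-EH_m(\gamma,d)|^3\le Cm^{3/2}$.

(ii) *For every integer $A\ge2$,* $\ E\,[H_m(\gamma,d)-H_m(\gamma,0)]\le C\,d^{\,1-1/A}m^{1/A}$.

**Proof.** For $j\le N$, delete job $j$ from the infinite sequence, and mark the quantities computed from the remaining sequence with a superscript $(j)$. This sequence has the original distribution and is independent of job $j$. Put

$$\xi_j=\xi_j(\gamma,d)=H^{(j)}-H+1.$$

Since $F^{(j)}_{t-1}\subseteq F_t$, we have $\xi_j\ge0$. Since $F_t\subseteq F^{(j)}_t\cup\{j\}$, we have $H\ge H^{(j)}(i_{js})$ for every $s$. Hence

$$0\le\xi_j\le\min\big\{N,\ 1+\min_sD^{(j)}(i_{js})\big\}.$$

Choose $h$ as in Theorem 3.2. Let $\mathcal G_j$ be the event that at least one agent of job $j$ is regular in the remaining sequence. This event does not depend on $(\gamma,d)$. Theorem 3.2 and Lemma 3.1(ii) give

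$$E[\xi_j^A;\ \mathcal G_j]\le C,\qquad P(\mathcal G_j^c)\le Cm^{-3}.\tag{5}$$

(i) Taking $A=3$ in (5) gives $E\xi_j^3\le C$. Let $\Delta_j=E[H\mid F_j]-E[H\mid F_{j-1}]$. As $H^{(j)}$ does not depend on job $j$, we have $\|\Delta_j\|_3\le2\|\xi_j\|_3$. Burkholder's inequality [5] states that martingale differences satisfy $\|\sum_j\Delta_j\|_3\le C\|(\sum_j\Delta_j^2)^{1/2}\|_3$. Together with Minkowski's inequality it gives

$$\|H-EH\|_3^2\le C\sum_{j=1}^N\|\Delta_j\|_3^2\le Cm.$$

(ii) For $0\le l<d$, let $t=H_m(\gamma,l+1)$ and $\Gamma_l=t-H_m(\gamma,l)$. If $\Gamma_l>0$, a plan showing that $F_t$ is $(\gamma,l+1)$-admissible rejects exactly $l+1$ jobs. For each of these jobs $j$, the instance $F_t\setminus\{j\}$ is $(\gamma,l)$-admissible, so $\xi_j(\gamma,l)\ge\Gamma_l$. Therefore

$$(l+1)\,\Gamma_l^A\le\sum_{j=1}^N\xi_j(\gamma,l)^A .$$

Let $\mathcal G=\bigcap_{j\le N}\mathcal G_j$. By (5) and Jensen's inequality, $E[\Gamma_l;\mathcal G]\le C(m/(l+1))^{1/A}$. Summing over $l<d$ gives the stated bound on $\mathcal G$. The complement of $\mathcal G$ contributes at most $N\cdot CNm^{-3}\le C$, and nothing if $d=0$. □

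We will use part (ii) in the following form. For all $n$ and all $0<\rho\le1$,

$$EH_m(\gamma,0)\ \ge\ n\,P\big(F_n\text{ is }(\gamma,\lfloor\rho m\rfloor)\text{-admissible}\big)-C\rho^{1-1/A}m.\tag{6}$$

## 4. Asymptotic feasibility and value analysis

### 4.1. The feasibility threshold

We first show that a critical ratio exists for every budget $g$ per agent. The case $g=\infty$ concerns feasibility alone. Finite budgets will be needed for the optimal value.

**Lemma 4.1.** *For every $g\in(0,\infty]$ there is a constant $\varphi(g)$ such that $H_m(gm,0)/m\to\varphi(g)$, in mean and with probability one. Moreover, $\min\{1/4,g/\kappa\}\le\varphi(g)\le\min\{1/\underline w,g\}$.*

**Proof.** Let $\bar\varphi=\limsup_mEH_m(gm,0)/m$. The stated upper bound on $\bar\varphi$ is immediate. For the lower bound, take $n\le m/4$. By Hall's theorem, the jobs can be given distinct agents unless some $s$ jobs have all their offers among $s-1$ agents. The probability of this is at most

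$$\sum_{s=2}^n\binom ns\binom m{s-1}\Big(\frac sm\Big)^{3s}\le\sum_{s=2}^n\Big(\frac{e^2s}{4m}\Big)^s\to0 .$$

An assignment to distinct agents at smallest sizes is feasible and costs at most $\kappa n$. This gives the lower bound.

Now fix $0<c<\bar\varphi$ and $0<\rho<1$. By Theorem 3.3(i), we can choose $m_0$ such that

$$P\big(H_{m_0}(gm_0,0)<cm_0\big)\le\frac{\rho^2}{3c}\qquad\text{and}\qquad\sqrt{cm_0}\le\frac{\rho^2m_0}3 .$$

Divide $m$ agents into blocks of size $m_0$ and at most one smaller block, with probabilities proportional to their sizes. Draw $n=\lfloor cm\rfloor$ dedicated jobs. In each full block, consider the first $\lceil cm_0\rceil$ jobs, or all of its jobs if there are fewer. Assign them within the budget $gm_0$ if they are $(gm_0,0)$-admissible. Reject every other job of the instance.

The number of jobs in a block has mean and variance at most $cm_0$. The expected number of rejections in a full block is therefore at most

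$$cm_0\cdot\frac{\rho^2}{3c}+\sqrt{cm_0}\le\tfrac23\rho^2m_0 .$$

For large $m$ the expected total is at most $\rho^2m$. By Markov's inequality, the dedicated instance is $(gm,\lfloor\rho m\rfloor)$-admissible with probability at least $1-\rho$. By Lemma 2.2 the same holds for $F_n$. Inequality (6) with $A=2$ now gives

$$\liminf_m\frac{EH_m(gm,0)}m\ge c(1-\rho)-C\sqrt\rho .$$

Letting $\rho\downarrow0$ and then $c\uparrow\bar\varphi$ shows that the normalized means converge. By Theorem 3.3(i), for each fixed $\varepsilon>0$ a deviation of $\varepsilon m$ from the mean has probability $O(m^{-3/2})$. The Borel–Cantelli lemma completes the proof. □

We define $c^*=\varphi(\infty)$. Below we also use McDiarmid's inequality [16]: if changing one of $n$ independent variables changes a function of them by at most $L$, then each one-sided deviation of $x$ from its mean has probability at most $\exp(-2x^2/(nL^2))$.

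**Theorem 4.2.** *Suppose that Assumption 2.1 holds.*

(i) *Let $n/m\to c$. With probability one, (P) is feasible for all large $m$ if $c<c^*$, and infeasible for all large $m$ if $c>c^*$.*

(ii) *For large $m$ we have $m/C\le\operatorname{Var}H_m\le Cm$. Moreover, any interval of length $\varepsilon\sqrt m$ contains $H_m$ with probability at most $C\varepsilon+o(1)$, where $C$ does not depend on $\varepsilon$.*

**Proof.** Part (i) is Lemma 4.1 with $g=\infty$, and the upper bound on the variance follows from Theorem 3.3(i). The lower bound follows from the last assertion, which we now prove.

Consider the first $2N$ jobs. Call one of them *free* if its first offer names an agent that no other offer of $F_{2N}$ names. The number of free jobs is at most $m$ and has mean $2N(1-1/m)^{2kN-1}$. Changing the agent of one offer changes it by at most 2. By McDiarmid's inequality, it is at least $m/C$ with probability tending to one.

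Free jobs have no effect on feasibility. Condition on the unordered collection of the $2N$ jobs and on the relative order of those that are not free. This determines a number $T$ such that feasibility is lost at the $T$-th job that is not free. The positions of the free jobs still form a uniformly random subset of $\{1,\dots,2N\}$ of the given size.

If $H_m+1=t$, then exactly $T$ of the first $t$ jobs are not free. For $c^*m/2\le t\le N$, and with between $m/C$ and $m$ free jobs, this count is hypergeometric with variance of order $m$. By Stirling's formula, each of its values has probability at most $C/\sqrt m$. Since $H_m+1$ lies in this range with probability tending to one, the assertion follows. □

**Remark 1.** The analogue of the excess capacity condition of [17,18] in our model is $c\,E[\min_s(a_{1s}+\ell_{1s})]<1$. At a fixed ratio it never gives the threshold. Indeed, a fraction $e^{-kc}$ of the agents receives no offer, so $c^*E[\min_s(a_{1s}+\ell_{1s})]\le1-e^{-kc^*}$.

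### 4.2. Ratios above the threshold

Let $Y_{m,n}$ be the smallest number of jobs rejected by a plan for $F_n$. Infeasibility alone would be consistent with $Y_{m,n}=o(m)$ on a whole range of ratios. The next theorem excludes this and determines the growth exponent.

**Theorem 4.3.** *Suppose that Assumption 2.1 holds, and fix $\varepsilon>0$.*

(i) *If $n/m\to c\in(0,\infty)$, then $Y_{m,n}/m$ converges with probability one to a constant $y(c)$, and $y(c)=0$ for $c\le c^*$.*

(ii) *For $0<\delta\le1$,* $\ \delta^{1+\varepsilon}/C\le y(c^*+\delta)\le\delta$.

(iii) *For all $m$ and $n$ with $\delta=n/m-c^*\in(0,1]$, problem (P) is feasible with probability at most $\exp(2-\delta^{2+\varepsilon}m/C)$.*

**Proof.** (i) Let $\bar Y_m(c)$ be the expected smallest number of rejections when the number of jobs is Poisson with mean $cm$. A Poisson number of dedicated jobs splits into independent Poisson instances on the blocks. Lemma 2.2, applied with $\gamma=\infty$ and every $d$, therefore gives

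$$\bar Y_{m_1+m_2}(c)\le\bar Y_{m_1}(c)+\bar Y_{m_2}(c).$$

By subadditivity, $\bar Y_m(c)/m$ converges to $y(c)=\inf_m\bar Y_m(c)/m$. Adding, removing, or replacing a job changes the smallest number of rejections by at most one. Hence

$$|EY_{m,n}-\bar Y_m(c)|\le|n-cm|+\sqrt{cm},\tag{7}$$

and McDiarmid's inequality gives convergence with probability one. Finally, $Y_{m,n}\le(n-H_m)^+$, so $y(c)\le(c-c^*)^+$.

(ii) The upper bound has just been shown. For the lower bound we may assume $y(c^*+\delta)<1$. Take $\rho$ with $y(c^*+\delta)<\rho\le1$ and let $n=\lfloor(c^*+\delta)m\rfloor$. With $\gamma=\infty$, the probability in (6) tends to one, so $\delta\le C\rho^{1-1/A}$. Let $\rho\downarrow y(c^*+\delta)$, and choose $A$ with $1/(A-1)\le\varepsilon$.

(iii) Put $c=n/m$ and $x=m\,y(c)/\sqrt n$. By (7) and the description of $y(c)$ as an infimum, $EY_{m,n}\ge(x-1)\sqrt n$. McDiarmid's inequality gives

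$$P(Y_{m,n}=0)\le\exp\big(-2((x-1)^+)^2\big)\le\exp(2-x^2).$$

Now apply (ii) with $\varepsilon/2$ in place of $\varepsilon$. □

**Remark 2.** The condition $k\ge3$ is needed for both exponents. Suppose that $k=2$ and every offer fills an agent. The jobs are then the edges of a random multigraph, and feasibility is lost when a component first has more edges than vertices. This happens in a window of order $m^{2/3}$ around $m/2$. At ratio $1/2+\delta$ with $\delta$ small, the number of surplus edges is of order $\delta^3m$ (see Janson et al. [14]).

**Remark 3.** The window in Theorem 4.2(ii) is centered at $EH_m$. Theorem 4.3(iii) implies that $EH_m\le c^*m+m^{1/2+\varepsilon}$ for every $\varepsilon>0$ and all large $m$. In the other direction we prove only $EH_m\ge c^*m-o(m)$.

### 4.3. The optimal value

We obtain the limiting cost by inverting $\varphi$. To do so at every ratio, we must show that a larger budget always admits a larger ratio until $c^*$ is reached. We spend the extra budget on a small block of agents that carries a higher load. The gain in ratio is of first order in the difference of the loads, whereas the uneven loads distort the instance only to second order.

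**Lemma 4.4.** *If $0<g_1<g_2<\infty$ and $\varphi(g_1)<c^*$, then $\varphi(g_1)<\varphi(g_2)$.*

**Proof.** Put $c_0=\varphi(g_1)>0$. For $0<\eta<1$ let

$$c_1=c_0-\eta^3,\qquad c_2=c_0+\eta,\qquad c=(1-\eta)c_1+\eta c_2\ge c_0+\eta^2-\eta^3 .$$

Take $\eta$ so small that $c_1>0$, $c_2<c^*$, and $g_1+\eta\kappa c^*<g_2$. The constants below do not depend on $\eta$.

Form two blocks, of sizes $m_2=\lfloor\eta m\rfloor$ and $m_1=m-m_2$, with probabilities $\alpha_1=(1-\eta)c_1/c$ and $\alpha_2=\eta c_2/c$. Draw $n=\lfloor cm\rfloor$ dedicated jobs. With probability tending to one, block $l$ receives $(c_l+o(1))m_l$ jobs, the first block is $(g_1m_1,0)$-admissible, and the second is feasible at cost at most $\kappa c^*m_2$. By Lemma 2.2, an instance $F'$ of $n$ pooled jobs is $(g_2m,0)$-admissible with probability tending to one.

We next compare $F'$ with $F_n$. Call the number of offers that name an agent its *degree*, and write $f_s(x)=e^{-x}x^s/s!$. The fraction of agents of degree $s$ converges in probability to $f_s(kc)$ in $F_n$, and to $(1-\eta)f_s(kc_1)+\eta f_s(kc_2)$ in $F'$. In both instances the average degree converges to $kc$, the mean of the limiting distribution. Hence the convergence also holds in the norm $\sum_ss|\cdot|$.

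We have $f_s''=f_{s-2}-2f_{s-1}+f_s$, with $f_s=0$ for $s<0$. Thus $\sum_ss|f_s''(x)|$ is bounded for $0\le x\le kc^*$. In Taylor's formula around $kc$ the linear terms cancel, and so

$$\sum_ss\,\big|(1-\eta)f_s(kc_1)+\eta f_s(kc_2)-f_s(kc)\big|\le C\eta(c_2-c_1)^2\le C\eta^3 .$$

Draw the two degree sequences, and relabel the agents of $F'$ so that as many agents as possible have the same degree in both instances. Relabelling does not affect admissibility. With probability tending to one, the other agents have total degree at most $C\eta^3m$.

Given its degree sequence, the list of the $kn$ agents named in either instance is a uniformly random arrangement of a fixed multiset. Write down the two multisets with the agents of equal degree in the same positions, and apply one uniformly random permutation to both. Use the same job parameters in both instances. Under this coupling, $F'$ and $F_n$ differ in at most $C\eta^3m$ jobs with probability tending to one.

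Rejecting these jobs shows that $F_n$ is $(g_2m,\lfloor C\eta^3m\rfloor)$-admissible with probability tending to one. For small $\eta$, inequality (6) with $A=4$ gives

$$\varphi(g_2)\ge c_0+\eta^2-\eta^3-C\eta^{9/4},$$

and the right-hand side exceeds $c_0$ when $\eta$ is small enough. □

Let $Z^*_{m,n}$ denote the optimal value of (P).

**Theorem 4.5.** *Under Assumption 2.1 there is a continuous function $z$ on $(0,c^*)$ such that, whenever $n/m\to c\in(0,c^*)$,*

$$\frac1mZ^*_{m,n}\to z(c)\qquad\text{with probability one.}$$

*The limit is the same if up to $d_m$ jobs may be rejected, for any given sequence $d_m=o(m)$.*

**Proof.** We treat a general sequence $d_m=o(m)$, which includes $d_m=0$. By Lemma 4.1 and both parts of Theorem 3.3, for each $g>0$,

$$H_m(gm,d_m)/m\to\varphi(g)\qquad\text{with probability one.}\tag{8}$$

The function $\varphi$ is nondecreasing. It equals $c^*$ for $g\ge\kappa/\underline w$, since such a budget excludes no plan. Hence

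$$\psi(c)=\inf\{g>0:\varphi(g)>c\}$$

is finite for $0<c<c^*$, and $\psi(c)\ge c$ by Lemma 4.1.

If $g>\psi(c)$, then $\varphi(g)>c$. If $0<g<\psi(c)$, choose $g'$ between $g$ and $\psi(c)$. Then $\varphi(g)\le\varphi(g')\le c<c^*$, and Lemma 4.4 gives $\varphi(g)<c$. Applying (8) to all rational $g$, we find that the smallest cost $V_m$ of a plan for $F_n$ with at most $d_m$ rejections satisfies $V_m/m\to\psi(c)$ with probability one. The largest profit of such a plan is $\Pi n-V_m+O(d_m)$. This proves convergence, with $z(c)=\Pi c-\psi(c)$.

Finally, $\psi$ is nondecreasing. If it had a jump at some $c\in(0,c^*)$, then $\varphi$ would equal $c$ on an interval, contrary to Lemma 4.4. □

### 4.4. Model extension

The proofs use only three properties of (P). All agents obey the same feasibility rule, which is preserved when a job is removed. An agent can accept any single offer, but only a bounded number of jobs. Profit is a sum of bounded contributions of the assigned jobs. The theorems therefore remain valid for uniformly bounded continuous revenue functions of the job size, whether concave, convex, or neither. They also hold for agents with several resources, provided that each offer at its smallest size fits in an empty agent and that the number of jobs per agent remains bounded.

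One may also require the $k$ agents of each job to be distinct. For $O(m)$ jobs this amounts to conditioning on an event whose probability is bounded away from zero. The statements made with probability one thus remain true, with the same limits.

## 5. Summary and concluding remarks

We have analyzed the GAPFJ with a fixed ratio of jobs to agents, equal capacities, and $k\ge3$ random offers per job. Under Assumption 2.1 it has a critical ratio, a transition window of order $\sqrt m$, a rejection rate with exponent one above the threshold, and a continuous limiting value below it. All four results derive from the fact that a typical agent can be emptied until the last few jobs arrive.

Several questions remain open. We do not know whether a critical ratio exists for $k=2$ and general requirements, or how quickly $EH_m/m$ approaches $c^*$ from below. A variational description of $c^*$ and $z(c)$ would play the role that linear programming duality plays for fixed $m$. Finally, our way of emptying an agent may rearrange the entire assignment. It would be valuable to know for which ratios a polynomial-time heuristic can be asymptotically feasible and attain $z(c)$.

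## Appendix

**Proof of Lemma 3.1.** (i) The neighborhood of $i$ equals a given labelled tree with $t$ edges with probability at most $m^{-t}$. Give such a tree the weight $z^Jm^{-t}$. It suffices to bound the total weight of all possible trees.

Let $\omega_l$ bound the total weight of the possible subtrees below a given agent of level $h-l$, and put $\omega_{-1}=1$. Each of the $N$ jobs either is not a child of this agent, or is joined to it by one of $k$ offers, which contributes a factor $z/m$. Each child of such a job can be chosen in at most $m$ ways, and this cancels the factor $1/m$ of its edge. Dropping the requirement that labels be distinct only increases the total. The total is therefore at most $(1+kz\,\omega_{l-1}^{k-1}/m)^N$, and we may take

$$\omega_l=\exp\big(kz\,(N/m)\,\omega_{l-1}^{k-1}\big),\qquad l=0,\dots,h.$$

Since $N/m$ is bounded and $h$ is fixed, $\omega_h\le C$.

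(ii) If $i$ is irregular, take a breadth-first spanning tree of its neighborhood and one further edge. This edge and the two tree paths from its ends to $i$ form a connected subgraph that contains $i$, contains a cycle, and has at most $4h+3$ edges.

Three irregular agents therefore lie in a subgraph with at most $12h+9$ edges in which every component contains a cycle. Such a subgraph has at least as many edges as vertices, and there are finitely many possible shapes. A shape with $v$ vertices and $t\ge v$ edges has $O(m^v)$ labellings, each present with probability $m^{-t}$. The expected number of these subgraphs is thus bounded. Three independent uniform agents all lie in a given one with probability $O(m^{-3})$, and the result follows. □
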